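\documentclass[oneside,english]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Separation rank versus cancellation]{Stable Canonical Tensor Decompositions: The Sharp Trade-off Between Separation Rank and Cancellation in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Separated representations; Canonical tensors; Border rank; Diverging components; Conditioning; Alternating least squares}

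\begin{abstract}
The terms of a short canonical tensor decomposition can be arbitrarily large compared with their sum, which makes the decomposition useless in finite precision. This paper determines how many terms it takes to remove such cancellation, uniformly in the number and sizes of the directions. Fix $r\ge2$ and let $L=\ln(1/\epsilon)$. Every real unit tensor of border rank at most $r$ is within $\epsilon$ of a sum of $O_r(L)$ rank-one tensors whose norms add up to $O_r(L^{(r-1)/2})$. If the norms may add up to a larger number $\kappa$, then $O_r(1+L/\ln(\kappa/L^{(r-1)/2}))$ terms suffice. Both the exponent $(r-1)/2$ and the number of terms are optimal. The corresponding sharp law is also found for complex tensors. The upper bounds follow from a normal form: every tensor of border rank $r$ is a bounded combination of boundedly many divided differences of rank-one tensors. In contrast with cancellation, ill-conditioning of the matrices of alternating least squares cannot be removed by adding logarithmically many terms. As an example, the best real rank-$r$ error of $\sin(z_1+\dots+z_d)$ is computed exactly.
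\end{abstract}

\maketitle

\section{Introduction}

Separated representations make it possible to compute with functions of many variables \cite{BM02,BM05}. After discretization, such a representation is a canonical tensor decomposition
\begin{equation}\label{eq:ctd}
\sum_{l=1}^{N}s_l\,u_1^l\circ\dots\circ u_d^l,\qquad \|u_k^l\|=1,\quad s_l\ge0 .
\end{equation}
Two numbers decide whether \eqref{eq:ctd} is usable. The number of terms $N$ determines the cost. The \emph{weight} $\sum_l s_l$, relative to the norm of the tensor, determines how strongly rounding errors can be amplified. A small number of terms does not imply a small weight. Best low-rank approximations need not exist, and in that case the terms of every minimizing sequence diverge \cite{DSL}. Large cancelling terms also make the linear systems of alternating least squares (ALS) ill-conditioned. Reynolds, Doostan and Beylkin \cite{RDB} observed such systems in rank reduction, and used random projections to bring their condition numbers down to roughly the square root.

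Their work leaves a question about the format itself. \emph{Does a tensor of low separation rank always have a stable representation of comparable length, however large $d$ is?} If it does not, then low rank alone does not overcome the curse of dimensionality in finite precision.

One important case was treated by Beylkin and Mohlenkamp \cite{BM02,BM05}. A sum of $d$ one-directional terms is the derivative of a curve of rank-one tensors. Replacing the derivative by a high-order difference formula gives a well-conditioned representation of logarithmic length. For general tensors, boundedness or incoherence of the terms is commonly imposed as an assumption \cite{BCV,LC}. In algebraic complexity, interpolation converts border rank into rank \cite{Bini}, at a cost governed by the order of the degeneration. The general bounds on this order grow exponentially with the format \cite{LL}; see \cite{GKO} for recent improvements for classes of third-order tensors. For complex symmetric tensors, the symmetric rank is at most $d$ times a function of the symmetric border rank \cite{DGIJL}. These algebraic results do not bound the sizes of the terms. The closest metric result is that of Eisenmann and Uschmajew \cite{EU}, who bound the ratio of the Frobenius and spectral norms of rank-two tensors independently of $d$. A bound of similar character for commuting matrices, independent of the number of variables, is proved in \cite{HRS}.

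We answer the question for every rank. Let $N_r^{\K}(\epsilon,\kappa)$ be the number of terms needed, in the worst case over all $d$, to approximate a unit tensor of border rank $r$ over the field $\K$ with error $\epsilon$ and weight $\kappa$. With $L=\ln(1/\epsilon)$, Theorem~\ref{thm:main} states that
\begin{align}
N_r^{\R}(\epsilon,\kappa)&\asymp_r 1+\frac{L}{\ln\left(\kappa/L^{(r-1)/2}\right)}
&&\text{for }\kappa\ge C_rL^{(r-1)/2},\label{eq:real}\\
N_r^{\C}(\epsilon,\kappa)&\asymp_r 1+\frac{L}{\ln(\kappa L)}
&&\text{for }\kappa\ge C_r .\label{eq:complex}
\end{align}
Over the reals, no number of terms suffices when $\kappa<c_rL^{(r-1)/2}$. In particular, one can restrict the cancellation to any fixed fraction of the digits, $\kappa=\epsilon^{-\theta}$, with a number of terms that stays bounded as $\epsilon\to0$ and $d\to\infty$. For comparison, a bound on the weight alone would give about $\kappa^2/\epsilon^2$ terms by random sampling.

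The reason for \eqref{eq:real} and \eqref{eq:complex} is that the finite differences of \cite{BM02,BM05} account for all possible cancellation. Theorem~\ref{thm:normal} writes any tensor of border rank $r$ exactly as a combination of divided differences along curves of rank-one tensors. The number of differences and their coefficients are bounded in terms of $r$ alone. The proof rests on a lower bound for Hadamard products of Gram matrices, the matrices studied in \cite{RDB}. We also show that these matrices themselves cannot be made well-conditioned. For a specific tensor of border rank $r$ and large $d$, every approximation of length polynomial in $L$ has ALS matrices with condition number at least $\epsilon^{-2+2/r}$, up to powers of $L$ (Theorem~\ref{thm:gram}).

Section~\ref{sec:background} fixes notation and recalls the facts that we use. Section~\ref{sec:main} proves the normal form, the trade-off and the bound for ALS matrices. Section~\ref{sec:examples} treats the sine function, additive functions and regularized rank reduction. Section~\ref{sec:discussion} discusses what remains open. Two auxiliary lemmas are proved in Appendix~A.

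\section{Notation and Background}\label{sec:background}

\subsection{Notation}

The field $\K$ is $\R$ or $\C$. Tensors in $\K^{M_1\times\dots\times M_d}$ are written in bold, $\circ$ is the outer product, and $\|\cdot\|$ is the Frobenius norm for tensors and the spectral norm for matrices. Inner products are linear in the second argument. A tensor has \emph{border rank} at most $r$ if it is a limit of sums of $r$ rank-one tensors over $\K$.

We write $A*B$ for the Hadamard product, $A^{*j}$ for its powers, and $J=A^{*0}$ for the matrix of ones. The order $\preceq$ is the positive semidefinite order. By the Schur product theorem, a Hadamard product of positive semidefinite matrices is positive semidefinite and is monotone in each factor.

Throughout, $C$ denotes a constant that depends only on $r$ and may change from line to line. The symbol $\asymp_r$ means equality up to such constants. They never depend on $d$, the sizes $M_k$, or the tensor.

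\subsection{Weights and ALS matrices}

Suppose that each factor in \eqref{eq:ctd} is perturbed by a vector of norm at most $\mu$. The tensor then changes by at most $((1+\mu)^d-1)\sum_ls_l$. This is why we measure stability by the weight. The condition number of \cite{BM05} uses $(\sum_l s_l^2)^{1/2}$, which differs from the weight by a factor of at most $\sqrt N$.

\begin{defn}
$N_r^{\K}(\epsilon,\kappa)$ is the least $N$ with the following property. For every format, every unit tensor of border rank at most $r$ is within distance $\epsilon$ of a representation \eqref{eq:ctd} over $\K$ with at most $N$ terms and weight at most $\kappa$. It is infinite if there is no such $N$.
\end{defn}

When ALS updates direction $k$ of \eqref{eq:ctd}, it solves linear systems with the matrix
\[
B_k(l,l')=\prod_{j\ne k}\langle u_j^l,u_j^{l'}\rangle .
\]
Let $B$ be the Gram matrix of the $N$ unit rank-one terms. It is the Hadamard product of $B_k$ with a Gram matrix whose diagonal entries are one. By \cite[Lemma 1]{RDB}, the spectral condition numbers satisfy
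\begin{equation}\label{eq:cond}
\cond(B)\le\cond(B_k),\qquad k=1,\dots,d .
\end{equation}

\subsection{Divided differences}

The divided difference of an entire function $\varphi$ at nodes $t_0,\dots,t_m$, which may repeat, is
\begin{equation}\label{eq:dd}
\varphi[t_0,\dots,t_m]=\frac1{2\pi\ii}\oint\frac{\varphi(z)\,dz}{(z-t_0)\cdots(z-t_m)} .
\end{equation}
Its size is at most the maximum of $|\varphi^{(m)}|/m!$ on the convex hull of the nodes, and
\begin{equation}\label{eq:rec}
\varphi[t_0,t_1,\dots,t_m]-\varphi[t_0',t_1,\dots,t_m]=(t_0-t_0')\,\varphi[t_0,t_0',t_1,\dots,t_m].
\end{equation}

\begin{defn}
Let $E$ be a finite-dimensional inner product space over $\K$. A \emph{line difference of order $m$} is a functional on polynomials on $E$ of the form
\[
f\mapsto\varphi[t_0,\dots,t_m],\qquad \varphi(t)=f(p+tb),
\]
with $p,b\in E$ and $t_i\in\K$. A functional is \emph{tame} if it is a linear combination of at most $C$ line differences in which the coefficients and all of $\|p\|$, $\|b\|$, $|t_i|$ are at most $C$ in size.
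\end{defn}

These functionals act on tensor-valued polynomials entry by entry. The next lemma raises the order of a line difference. Its proof is in Appendix~A.

\begin{lem}\label{lem:raise}
Let $m\le r$. A line difference of order $m$ with $\|p\|,\|b\|,|t_i|\le C$ equals $f\mapsto\partial_b^mf(0)/m!$ plus a tame combination of line differences of order exactly $m+1$.
\end{lem}

\section{Stable canonical representations}\label{sec:main}

\subsection{A lower bound for Hadamard products}

A rank-one tensor is linear in each of its factors. It therefore does not contain squares of quantities that belong to a single direction. The following lemma shows that this is harmless once a bounded number of directions has been set aside.

\begin{lem}\label{lem:hadamard}
Let $\Gamma_k$, $k\in S$, be a finite family of positive semidefinite $r\times r$ matrices. There is a set $H\subseteq S$ with $|H|\le4r^4$ such that, for $0\le j\le r$,
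\[
\Big(\sum_{k\in S\setminus H}\Gamma_k\Big)^{*j}\preceq(2r)^j\mathop{\ast}_{k\in S}(J+\Gamma_k).
\]
\end{lem}

\begin{proof}
We first reweight the matrices so that their leverage scores are small, an idea from \cite{CLMMPS}. Let $\alpha=1/(4r^3)$ and $\tau>0$, and set $A(w)=\tau I+\sum_kw_k\Gamma_k$. The map with components
\[
w\mapsto\frac{\alpha}{\max\{\alpha,\ \tr(A(w)^{-1}\Gamma_k)\}},\qquad k\in S,
\]
is continuous from $[0,1]^S$ to itself, so it has a fixed point $w$. Put $A=A(w)$, $Q_k=w_kA^{-1/2}\Gamma_kA^{-1/2}$ and $H=\{k:w_k<1\}$. Then $\tr Q_k\le\alpha$, with equality for $k\in H$. Since $\sum_k\tr Q_k\le r$, we have $|H|\le r/\alpha=4r^4$.

Assign each $k\in S$ independently and uniformly to one of $r$ classes $T_1,\dots,T_r$. In the Frobenius norm,
\[
\mathbb{E}\sum_{c=1}^r\Big\|\sum_{k\in T_c}Q_k-\frac1r\sum_{k\in S}Q_k\Big\|_F^2\le\sum_k\|Q_k\|_F^2\le\sum_k(\tr Q_k)^2\le\frac1{4r^2}.
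\]
For some partition, each of the $r$ differences therefore has spectral norm at most $1/(2r)$. For that partition and every $c$,
\[
\sum_{k\in T_c}\Gamma_k\succeq\sum_{k\in T_c}w_k\Gamma_k\succeq\frac{A-\tau I}{r}-\frac{A}{2r}\succeq\frac1{2r}\Big(\sum_{k\in S\setminus H}\Gamma_k-\tau I\Big).
\]
There are finitely many choices of $H$ and of the partition, so one choice occurs along a sequence $\tau\to0$. For it, the outer inequality holds with $\tau=0$. By the Schur product theorem,
\[
\Big(\sum_{k\in S\setminus H}\Gamma_k\Big)^{*j}\preceq(2r)^j\sum_{k_1\in T_1,\dots,k_j\in T_j}\Gamma_{k_1}*\dots*\Gamma_{k_j}.
\]
The classes are disjoint, so the terms on the right are distinct terms in the expansion of $\ast_k(J+\Gamma_k)$. All other terms of that expansion are positive semidefinite.
\end{proof}

\subsection{Point masses with bounded moments}

For points $v^i\in E$ and scalars $\gamma_i$, the \emph{moments} of the functional $\mu(f)=\sum_i\gamma_if(v^i)$ are the tensors $\mathbf{M}_j=\sum_i\gamma_i(v^i)^{\circ j}$. Bounded moments do not imply bounded $\gamma_i$, and the points may cluster on many different scales. Nevertheless, the following holds.

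\begin{lem}\label{lem:moments}
Let $\mu(f)=\sum_{i=1}^r\gamma_if(v^i)$, where $\|v^i\|\le1$ and $\|\mathbf{M}_j\|\le1$ for $0\le j\le r-1$. Then $\mu$ is a tame combination of line differences of orders at most $r-1$.
\end{lem}

\begin{proof}
We use induction on $r$. If all points coincide, in particular if $r=1$, then $\mu$ is $\mathbf{M}_0$ times a point evaluation. Otherwise, translate so that $v^1=0$. This preserves tameness, and the moments of order at most $r-1$ remain bounded by $C$. Let $s=\max_i\|v^i\|\in(0,2]$, and let $w^i=v^i/s$.

The functional $\nu(f)=s^{r-1}\sum_i\gamma_if(w^i)$ has moments $s^{r-1-j}\mathbf{M}_j$, which are bounded by $C$ for $j\le r-1$. Choose $i_0$ with $\|w^{i_0}\|=1$, and put $\lambda(w)=\langle w^{i_0},w\rangle$. In the splitting
\[
\nu(f)=\nu(\lambda f)+\nu((1-\lambda)f),
\]
the first functional omits the point $w^1$ and the second omits $w^{i_0}$. Their moments of order at most $r-2$ are bounded by $C$. By induction, $\nu$ is tame with orders at most $r-2$.

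Apply Lemma~\ref{lem:raise} repeatedly. We obtain $\nu=\nu_0+\nu_1$, where $\nu_0$ is a combination of derivatives at $0$ of order at most $r-2$, and $\nu_1$ is tame with all orders exactly $r-1$. With $f_s(w)=f(sw)$, this gives
\[
\mu(f)=s^{1-r}\nu_0(f_s)+s^{1-r}\nu_1(f_s)=:\mu_0(f)+\mu_1(f).
\]
A line difference of order $r-1$ with data $(p,b,t_i)$, applied to $f_s$, equals $s^{r-1}$ times the one with data $(sp,b,st_i)$ applied to $f$. The powers of $s$ cancel, and $\mu_1$ is tame.

Finally, $\mu_1$ vanishes on polynomials of degree at most $r-2$, while $\mu_0(f)$ depends only on the Taylor polynomial of $f$ of that degree. Hence
\[
\mu_0(f)=\sum_{j=0}^{r-2}\frac1{j!}D^jf(0)[\mathbf{M}_j].
\]
Each $\mathbf{M}_j$ is a symmetric tensor of norm at most $C$ over the span of the $v^i$, which has dimension less than $r$. Expanding in an orthonormal basis of this span and polarizing writes $\mathbf{M}_j$ as a combination of at most $C$ powers $b^{\circ j}$, with $\|b\|\le1$ and coefficients at most $C$. So $\mu_0$ is tame as well.
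\end{proof}

\subsection{A normal form}

A \emph{pencil} is a curve of rank-one tensors
\[
\bX(t)=(a_1+p_1+tb_1)\circ\dots\circ(a_d+p_d+tb_d)
\]
over $\K$, where $\|a_k\|=1$, both $p_k$ and $b_k$ are orthogonal to $a_k$, $\sum_k\|p_k\|^2\le C$, and $\sum_k\|b_k\|^2\le1$. For all $z\in\C$,
\begin{equation}\label{eq:growth}
\|\bX(z)\|=\prod_k\left(1+\|p_k+zb_k\|^2\right)^{1/2}\le Ce^{|z|^2}.
\end{equation}
By \eqref{eq:dd}, its divided differences of order less than $r$ at bounded nodes have norm at most $C$.

\begin{thm}\label{thm:normal}
Every tensor $\bF$ of border rank at most $r$ over $\K$ can be written as
\begin{equation}\label{eq:normal}
\bF=\sum_{q=1}^{Q}c_q\,\bX_q[t_{q,0},\dots,t_{q,m_q}],
\end{equation}
where the $\bX_q$ are pencils, $Q\le C$, $m_q\le r-1$, and the scalars $c_q,t_{q,i}\in\K$ satisfy $|c_q|\le C\|\bF\|$ and $|t_{q,i}|\le C$.
\end{thm}

\begin{proof}
Let $\|\bF\|=1$. In a fixed format the parameters in \eqref{eq:normal} range over a compact set, so we may assume that $\bF=\sum_{i=1}^r\gamma_i\,u_1^i\circ\dots\circ u_d^i$ with unit factors. We use induction on $r$, the case $r=1$ being immediate. Call a tensor \emph{reduced} if it has rank at most $r-1$ and norm at most $C$. By induction, a sum of at most $C$ reduced tensors has the required form. Put $a_k=u_k^1$ and $\eta=1/(4r^2)$.

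\emph{Step 1: a direction that separates two terms.} Suppose that, for some $k$ and $i$, the angle between the lines spanned by $a_k$ and $u_k^i$ has tangent greater than $\eta$. There is then a matrix $P$ with $Pa_k=0$ and $Pu_k^i=u_k^i$ whose norm is the reciprocal of the sine of this angle. Thus $\|P\|\le2/\eta$. Applying $P$ in direction $k$ splits $\bF$ into the reduced tensors $P\bF$ and $(I-P)\bF$.

We may therefore rescale the factors, absorbing scalars into the $\gamma_i$, so that
\[
u_k^i=a_k+v_k^i,\qquad v_k^i\perp a_k,\qquad v_k^1=0,\qquad\delta_k:=\max_i\|v_k^i\|\le\eta .
\]

\emph{Step 2: exceptional directions.} If $\sum_k\delta_k^2\le1$, let $S=\{1,\dots,d\}$. Otherwise choose a proper subset $S$ with $1/2\le\sum_{k\in S}\delta_k^2\le1$. Apply Lemma~\ref{lem:hadamard} to the Gram matrices $\Gamma_k(i,i')=\langle v_k^i,v_k^{i'}\rangle$, $k\in S$, and let $R=S\setminus H$. Let $P_k$ be the orthogonal projection onto $a_k$, acting in direction $k$. Then
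\[
\bF=\bF_0+\sum_{k\in H}(I-P_k)\Big(\prod_{j\in H,\,j<k}P_j\Big)\bF,\qquad \bF_0=\Big(\prod_{k\in H}P_k\Big)\bF .
\]
Each tensor in the sum is reduced, because $I-P_k$ removes the first term. It remains to treat $\bF_0$, which has norm at most one.

Let $E=\bigoplus_{k\in R}a_k^\perp$. The points $v^i=(v_k^i)_{k\in R}$ lie in its unit ball. For $v\in E$, let $\bX(v)$ be the rank-one tensor in the directions $S$ with factors $a_k$ for $k\in H$ and $a_k+v_k$ for $k\in R$. Let $\bU^i$ and $\bY^i$ be the outer products of the $u_k^i$ over $k\in S$ and over $k\notin S$. After reordering the directions,
\[
\bF=\sum_i\gamma_i\,\bU^i\circ\bY^i,\qquad\bF_0=\sum_i\gamma_i\,\bX(v^i)\circ\bY^i .
\]
The Gram matrix of the $\bU^i$ is $\ast_{k\in S}(J+\Gamma_k)$, and that of the $(v^i)^{\circ j}$ is $(\sum_{k\in R}\Gamma_k)^{*j}$. So Lemma~\ref{lem:hadamard} says that, for all scalars $\xi_i$,
\begin{equation}\label{eq:mom}
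\Big\|\sum_i\xi_i(v^i)^{\circ j}\Big\|\le C\Big\|\sum_i\xi_i\bU^i\Big\|,\qquad0\le j\le r .
\end{equation}

\emph{Step 3: $S$ contains all directions.} By \eqref{eq:mom}, the functional $\mu(f)=\sum_i\gamma_if(v^i)$ has moments bounded by $C$. Lemma~\ref{lem:moments} shows that it is tame. Since $\bF_0=\mu(\bX)$, we obtain \eqref{eq:normal} for $\bF_0$, after rescaling the parameter of each line so that $\|b\|\le1$.

\emph{Step 4: $S$ is a proper subset.} Now $\sum_{k\in R}\delta_k^2\ge1/2-4r^4\eta^2=1/4$, so $\|v^{i_0}\|^2\ge1/(4r)$ for some $i_0$. Put $\lambda_i=\langle v^{i_0},v^i\rangle/\|v^{i_0}\|^2$. The moment of order $j$ of $f\mapsto\sum_i\xi_i\lambda_if(v^i)$ is obtained by contracting $\sum_i\xi_i(v^i)^{\circ(j+1)}$ with a vector of norm at most $2\sqrt r$. Hence \eqref{eq:mom}, Lemma~\ref{lem:moments} and the bound on divided differences of pencils give
\[
\Big\|\sum_i\xi_i\lambda_i\bX(v^i)\Big\|\le C\Big\|\sum_i\xi_i\bU^i\Big\|\qquad\text{for all }\xi .
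\]
Take $\xi_i$ to be $\gamma_i$ times a fixed entry of $\bY^i$, square, and sum over the entries. It follows that
\[
\bF_1=\sum_i\gamma_i\lambda_i\,\bX(v^i)\circ\bY^i
\]
has norm at most $C$. Since $\lambda_1=0$ and $\lambda_{i_0}=1$, both $\bF_1$ and $\bF_0-\bF_1$ are reduced.
\end{proof}

\subsection{Constructing stable representations}

We now replace each divided difference by a difference formula with well-chosen nodes. The two fields differ only in the radius that these nodes need. For $\Omega\ge1$ and an integer $n\ge1$, put
\begin{equation}\label{eq:w}
w=\begin{cases}n/\Omega,&\K=\R,\\1/\Omega,&\K=\C.\end{cases}
\end{equation}

\begin{lem}\label{lem:upper}
Suppose that $\theta=2e^4w/\sqrt n\le1$. Every unit tensor of border rank at most $r$ has an approximation \eqref{eq:ctd} over $\K$ with at most $Cn$ terms, weight at most $C\Omega^{r-1}$, and error at most $C\Omega^{r-1}\theta^n$.
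\end{lem}

\begin{proof}
By Theorem~\ref{thm:normal}, it suffices to approximate one divided difference of a pencil $\bX$. Let $\bY(z)=e^{-z^2}\bX(z)$. By \eqref{eq:growth}, $\|\bY\|\le C$ on the real line and $\|\bY(z)\|\le Ce^{2|z|^2}$ everywhere. The Leibniz rule for $\bX=e^{z^2}\bY$ reduces the task to at most $r$ divided differences of $\bY$, with bounded coefficients and orders less than $r$.

Whenever two nodes are more than $1/(2\Omega)$ apart, use \eqref{eq:rec} to lower the order. This leaves at most $C$ differences $\bY[t_0,\dots,t_m]$. Each has a coefficient of size at most $C\Omega^{r-1-m}$, and its nodes satisfy $|t_i-t_0|\le1/(2\Omega)\le w/2$. It is enough to approximate each of them with $2n+1$ terms, weight $C\Omega^m$ and error $C\Omega^m\theta^n$.

Let $I=\{t\in\K:|t-t_0|\le w\}$. In both fields, $\|\bY\|\le C$ on $I$. For a scalar polynomial $P$ of degree less than $n$,
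\[
|P[t_0,\dots,t_m]|\le C\Omega^m\max_I|P| .
\]
For $\K=\R$ this is Bernstein's inequality, which bounds $P^{(m)}$ on the middle half of $I$ by $C(n/w)^m\max_I|P|$. For $\K=\C$ it is Cauchy's estimate. By the Hahn--Banach and Carath\'eodory theorems, there are at most $2n+1$ points $\tau_l\in I$ and scalars $\omega_l\in\K$ such that $\sum_l|\omega_l|\le C\Omega^m$ and
\[
P[t_0,\dots,t_m]=\sum_l\omega_lP(\tau_l)\qquad\text{whenever }\deg P<n .
\]
Our approximation is $\sum_l\omega_l\bY(\tau_l)$. Its terms have rank one, and its weight is at most $C\Omega^m$.

Let $\mathbf{E}$ be $\bY$ minus its Taylor polynomial of degree $n-1$ at $t_0$. On the circle $|z-t_0|=\sqrt n$ we have $\|\bY\|\le Ce^{4n}$. Cauchy's estimates therefore give
\[
\|\mathbf{E}(z)\|\le Ce^{4n}(2w/\sqrt n)^n=C\theta^n\qquad\text{for }|z-t_0|\le2w .
\]
The error equals $\mathbf{E}[t_0,\dots,t_m]-\sum_l\omega_l\mathbf{E}(\tau_l)$. By \eqref{eq:dd}, its norm is at most $C(w^{-m}+\Omega^m)\theta^n\le C\Omega^m\theta^n$.
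\end{proof}

\subsection{Lower bounds and the trade-off}

Let $e_0,e_1$ be the standard basis of $\K^2$. Let $\bD_j$ be the unit tensor with equal positive entries at the positions where exactly $j$ of the $d$ indices are $1$, and zeros elsewhere. It is a multiple of the $j$-th derivative of $(e_0+te_1)^{\circ d}$ at $t=0$, so its border rank is at most $j+1$. For the rest of this section,
\[
m=r-1\ge1,\qquad0<\epsilon\le1/e,\qquad L=\ln(1/\epsilon).
\]
We show that $\bD_m$ is a worst case. No symmetry is assumed of the approximations.

\begin{lem}\label{lem:threshold}
If $d\ge\max(2L,m)$, every real representation within distance $\epsilon$ of $\bD_m$ has weight at least $\frac13(2L/m)^{m/2}$.
\end{lem}

\begin{proof}
Let $\mathbf{Z}=(e_0+\ii\sqrt{2L/d}\,e_1)^{\circ d}$. Then $\|\mathbf{Z}\|\le e^L$, and $|\langle\mathbf{Z},\bU\rangle|\le1$ for every real unit rank-one tensor $\bU$. If the weight is $\kappa$, it follows that
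\[
(2L/m)^{m/2}\le(2L/d)^{m/2}\binom dm^{1/2}=|\langle\mathbf{Z},\bD_m\rangle|\le\kappa+1 .
\]
Since $\kappa\ge1-\epsilon\ge1/2$, the right side is at most $3\kappa$.
\end{proof}

To bound the number of terms we let $d\to\infty$. Let $\sigma_k$ be the matrix $e_0e_1^T$ acting in direction $k$, and put $\mathbb{A}=d^{-1/2}\sum_k\sigma_k$. Direct calculation gives
\begin{equation}\label{eq:ladder}
\mathbb{A}\bD_j=\rho_j\bD_{j-1},\qquad\mathbb{A}^*\bD_{j-1}=\rho_j\bD_j,\qquad\mathbb{A}\mathbb{A}^*-\mathbb{A}^*\mathbb{A}\preceq I,
\end{equation}
where $\rho_j=\sqrt{j(d-j+1)/d}\to\sqrt j$ and $\mathbb{A}\bD_0=0$. The next lemma is a form of the Holstein--Primakoff limit \cite{HP}. It is proved in Appendix~A.

\begin{lem}\label{lem:limit}
Fix $N$. Suppose that unit rank-one tensors $\bU^1,\dots,\bU^N$ over $\K$, of format $2\times\dots\times2$, are given for infinitely many $d$. Along a subsequence, the indices $l$ divide into \emph{near} and \emph{far} ones with the following properties.
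\begin{enumerate}
\item The inner product of a far term with any near term, or with any fixed $\bD_j$, tends to zero.
\item For each near term there are $\zeta_l,g_l\in\K$ with $|g_l|\le1$ such that
\[
\|\mathbb{A}\bU^l-\zeta_l\bU^l\|\to0,\qquad\langle\bD_j,\bU^l\rangle\to g_l\zeta_l^j/\sqrt{j!}\quad\text{for every }j.
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:lower}
Suppose that $N=N_r^{\K}(\epsilon,\kappa)$ is finite. Let $n=N+r$, define $\Omega$ by $\Omega^m/\sqrt{m!}=e^2\kappa+1$, and let $w$ be as in \eqref{eq:w}. Then
\[
L\le n\ln\left(800\max\{1,\sqrt n/w\}\right).
\]
\end{lem}

\begin{proof}
For each $d$, approximate $\bD_m$ by $\sum_{l=1}^Ns_l\bU^l$ with error at most $\epsilon$ and weight at most $\kappa$. Apply Lemma~\ref{lem:limit}, and pass to a further subsequence along which the $s_l$ converge. For a polynomial $f(z)=\sum_jf_jz^j$, take the inner product of $\sum_j\overline{f_j}\sqrt{j!}\,\bD_j$ with the error. In the limit,
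\begin{equation}\label{eq:test}
\Big|f_m\sqrt{m!}-\sum_{l\text{ near}}s_lg_lf(\zeta_l)\Big|\le\epsilon\sum_j|f_j|\sqrt{j!}\,.
\end{equation}

We construct $f$ as in Tur\'an's power sum method \cite{Turan}. Let $z_1,\dots,z_n$ list the near values $\zeta_l$ followed by zeros, of which there are at least $r$. Put $\omega(z)=\prod_i(z-z_i)$. Suppose that $q$ of the $z_i$ have modulus less than $4w$. By Chebyshev's bound for monic polynomials, there is a $\rho\in[w,2w]$ for which the product of $\big|\rho-|z_i|\big|$ over these $q$ points is at least $(w/4)^q$. Each of the other points satisfies $(|z_i|+4w)/(|z_i|-\rho)\le4$. Therefore
\[
|\omega(z)/\omega(\zeta)|\le32^n\qquad\text{for }|z|=4w,\ |\zeta|=\rho .
\]
Define a polynomial of degree less than $n$ by
\[
f(z)=\frac1{2\pi\ii}\oint_{|\zeta|=\rho}e^{\ii\Omega\zeta}\Big(1-\frac{\omega(z)}{\omega(\zeta)}\Big)\frac{d\zeta}{\zeta-z}.
\]
Inside the circle, $f(z)-e^{\ii\Omega z}$ is $\omega(z)$ times an analytic function. Outside, the same is true of $f(z)$. So $|f_m|=\Omega^m/m!$, and $f(\zeta_l)$ equals $e^{\ii\Omega\zeta_l}$ if $|\zeta_l|<\rho$ and zero otherwise. Either $\zeta_l$ is real or $\Omega\rho\le2$, and so $|f(\zeta_l)|\le e^2$. The left side of \eqref{eq:test} is thus at least one.

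Since $\Omega\rho\le2n$, we have $|f|\le2(32e^2)^n$ on $|z|=4w$. Cauchy's estimates give
\[
\sum_j|f_j|\sqrt{j!}\le2(32e^2)^n\sum_{j<n}\Big(\frac{\sqrt n}{4w}\Big)^j\le\left(800\max\{1,\sqrt n/w\}\right)^n .
\]
Inserting this in \eqref{eq:test} proves the lemma.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
For each $r\ge2$ there are constants $c_r,C_r>0$ such that \eqref{eq:real} and \eqref{eq:complex} hold for all $0<\epsilon\le1/e$. Moreover, $N_r^{\R}(\epsilon,\kappa)=\infty$ whenever $\kappa<c_rL^{(r-1)/2}$.
\end{thm}

\begin{proof}
The last statement is Lemma~\ref{lem:threshold}.

\emph{Upper bounds.} Let $C_1\ge1$ be the constant of Lemma~\ref{lem:upper}. Choose $K=K(r)\ge1$ so that $C_1L^{m/2}e^{-KL/2}\le e^{-L}$ for all $L\ge1$. Set
\[
\Omega=(\kappa/C_1)^{1/m},\qquad
t=\begin{cases}\Omega/\sqrt L,&\K=\R,\\ \Omega\sqrt L,&\K=\C,\end{cases}\qquad
n=2m+\Big\lceil\frac{KL}{\ln t}\Big\rceil .
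\]
By taking $C_r$ large, we ensure that $\Omega\ge1$, that $t$ exceeds any given constant depending on $r$, and that $\ln t$ is comparable to the denominator in \eqref{eq:real} or \eqref{eq:complex}.

In the real case, $\ln t\ge K$ gives $n\le(2m+2)L$, so
\[
\theta=2e^4\sqrt n/\Omega\le2e^4\sqrt{2m+2}/t\le t^{-1/2}.
\]
In the complex case, $n\ge L/\ln t\ge L/\sqrt t$, so
\[
\theta=2e^4/(\Omega\sqrt n)\le2e^4t^{-3/4}\le t^{-1/2}.
\]
In both cases $\Omega\le t\sqrt L$. Lemma~\ref{lem:upper} gives at most $C_1n$ terms, weight at most $\kappa$, and error at most
\[
C_1L^{m/2}t^{m-n/2}\le C_1L^{m/2}e^{-KL/2}\le\epsilon .
\]

\emph{Lower bounds.} Use the notation of Lemma~\ref{lem:lower}, so that $\Omega\le C\kappa^{1/m}$. Since $N\ge1$, we have $N\ge n/(r+1)$, and it suffices to bound $n$. We may assume that $n<L$.

In the complex case, $\sqrt n/w\le\Omega\sqrt L$, and Lemma~\ref{lem:lower} gives $L\le Cn\ln(\kappa L)$. In the real case, $\sqrt n/w=(\Omega/\sqrt L)\sqrt{L/n}$. Using $n\ln\sqrt{L/n}\le L/2$, we obtain
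\[
L/2\le n\ln\big(800\max\{1,\Omega/\sqrt L\}\big)\le Cn\ln\big(\kappa/L^{m/2}\big).\qedhere
\]
\end{proof}

\subsection{The condition number of $B_k$}

Theorem~\ref{thm:main} reduces the weight to a power of $L$. The same cannot be done for the condition numbers of the ALS matrices.

\begin{thm}\label{thm:gram}
Fix $r\ge2$, $N\ge1$ and $0<\epsilon\le1/e$. For all sufficiently large $d$, every real representation with at most $N$ terms within distance $\epsilon$ of $\bD_{r-1}$ satisfies
\[
\cond(B_k)\ge\frac{\epsilon^{-2+2/r}}{10\,(6(N+r))^{2r-2}},\qquad k=1,\dots,d .
\]
\end{thm}

\begin{proof}
Let $K$ denote the right side and let $n=N+r$. Suppose that the claim fails for infinitely many $d$. Along a subsequence the number of terms is constant, and $\cond(B)\le K$ by \eqref{eq:cond}. In particular, $K\ge1$ and the $s_l$ are bounded. Apply Lemma~\ref{lem:limit}, and arrange that the $s_l$ and all inner products among the terms converge.

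Give the formal complex span of $\bD_0,\dots,\bD_m$ and the near terms the limiting inner product. Define $A\bD_j=\sqrt j\,\bD_{j-1}$ and $A\bU^l=\zeta_l\bU^l$. The inequality in \eqref{eq:ladder} gives, in the limit,
\[
|\langle x,Ay\rangle|^2\le\|y\|^2\left(\|Ax\|^2+\|x\|^2\right)
\]
for all formal combinations $x$ and $y$. Hence $A$ maps null vectors to null vectors. On the quotient by the null vectors, a Hilbert space of dimension at most $n$, it has real eigenvalues and satisfies
\begin{equation}\label{eq:hypo}
\|A^*x\|^2\le\|Ax\|^2+\|x\|^2 .
\end{equation}
Far terms are asymptotically orthogonal to this space, so $\bG=\sum_{l\text{ near}}s_l\bU^l$ satisfies $\|\bG-\bD_m\|\le\epsilon$.

We bound the departure of $A$ from normality as in \cite{Henrici}. Choose an orthonormal basis in which $A$ is upper triangular. Summing \eqref{eq:hypo} over the first $j$ basis vectors gives $\sum_{i\le j<k}|A_{ik}|^2\le j$. Summing over $j$ shows that the strictly triangular part has norm at most $n$. The diagonal is real, so $\|(A-2n\ii)^{-1}\|\le1/n$. It follows that
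\[
\Phi=A(A-2n\ii)^{-1}
\]
has norm at most $3$. Also $\Phi^r\bD_m=0$ and $\|\Phi^m\bD_m\|=\sqrt{m!}\,(2n)^{-m}$.

Each near term is an eigenvector of $\Phi$, say with eigenvalue $\phi_l$. H\"older's inequality gives
\[
\sum_ls_l^2|\phi_l|^{2m}\le\Big(\sum_ls_l^2\Big)^{1/r}\Big(\sum_ls_l^2|\phi_l|^{2r}\Big)^{m/r}.
\]
The Gram matrix of the near terms has condition number at most $K$. Since $\|\bG\|\le2$ and $\|\Phi^r\bG\|\le3^r\epsilon$, we get
\[
\|\Phi^m\bG\|\le\sqrt K\,\|\bG\|^{1/r}\|\Phi^r\bG\|^{m/r}\le2\cdot3^m\sqrt K\,\epsilon^{m/r}.
\]
Therefore
\[
(2n)^{-m}\le\|\Phi^m\bG\|+3^m\epsilon\le3^{m+1}\sqrt K\,\epsilon^{m/r}.
\]
This says that $K\ge\epsilon^{-2m/r}/(9(6n)^{2m})$, contrary to the definition of $K$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Sine function}

The function $\sin(z_1+\dots+z_d)$ has a real separated representation with $d$ terms \cite{BM05,MM}, and it is the first test problem in \cite{RDB}. Sample each variable at the points $2\pi j/M$, $0\le j<M$, with $M\ge3$. The normalized samples of the cosine and the sine are orthonormal vectors, which we call $e_0$ and $e_1$. With $y=(e_0+\ii e_1)/\sqrt2$, the normalized sine tensor is $\mathbf{S}=\sqrt2\,\mathrm{Im}\,y^{\circ d}$. Its best approximation errors have a closed form.

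\begin{thm}\label{thm:sine}
For $d\ge2$ and $1\le r\le d$, the infimum of $\|\mathbf{S}-\bF\|^2$ over real tensors $\bF$ of rank at most $r$ equals
\[
2^{-(d-1)}\sum_{j\ge r}\binom{d-1}{j}.
\]
\end{thm}

\begin{proof}
Let $p(n,r)=2^{-n}\sum_{j\ge r}\binom nj$. We claim that $\dist(y^{\circ n},V)^2\ge p(n,r)$ whenever $V$ is the complex span of $r$ real rank-one tensors in $n$ directions. This is clear for $r=0$ or $n=0$. The inductive step is a metric version of the substitution method for tensor rank.

Let $u$ be the unit first factor of the first spanning tensor. Since $u$ is real, $\theta=|\langle u,y\rangle|^2\le1/2$. Split the first direction orthogonally into the span of $u$ and its complement. The first spanning tensor has no component in the complement, so by induction
\[
\dist(y^{\circ n},V)^2\ge\theta\,p(n-1,r)+(1-\theta)\,p(n-1,r-1)\ge p(n,r).
\]
The last inequality uses $p(n-1,r-1)\ge p(n-1,r)$ and Pascal's rule.

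The claim is sharp for $r\le n+1$. As $t\to0$, the span of $(e_0+jte_1)^{\circ n}$, $0\le j<r$, converges to the span of $\bD_0,\dots,\bD_{r-1}$. Moreover, $|\langle\bD_j,y^{\circ n}\rangle|^2=2^{-n}\binom nj$.

Now take $n=d-1$ and write $\mathbf{S}=(\mathrm{Im}\,y^{\circ n})\circ e_0+(\mathrm{Re}\,y^{\circ n})\circ e_1$. Fix the factors of $\bF$ in the first $n$ directions, and let $V$ be the span of their outer products. The minimum of $\|\mathbf{S}-\bF\|^2$ over the factors in the last direction is exactly $\dist(y^{\circ n},V)^2$.
\end{proof}

For $d=5$, the squared errors at ranks $1$ to $5$ are $15/16$, $11/16$, $5/16$, $1/16$ and $0$. On this grid, the rank $5$ found in \cite{RDB} is therefore minimal for every tolerance below $1/4$.

The sine also shows that some growth of the constants with $r$ is unavoidable. Every real unit rank-one tensor $\bU$ satisfies $|\langle\mathbf{S},\bU\rangle|\le2^{-(d-1)/2}$. A real approximation with error $\epsilon$ thus has weight at least $(1-\epsilon)2^{(d-1)/2}$. Taking $d=r$ and $\epsilon=1/e$ gives $C_r\ge2^{(r-3)/2}$ in \eqref{eq:real}.

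\subsection{Additive functions}

Let $z_1,\dots,z_d$ be independent and identically distributed, and let $g(z_1)$ have mean zero and variance one. With $e_0=1$ and $e_1=g$, the function $d^{-1/2}\sum_kg(z_k)$ is the tensor $\bD_1$. Projecting each factor onto the span of $1$ and $g$ increases neither the error nor the weight. Our lower bounds therefore apply to arbitrary square-integrable factors.

For large $d$, a real approximation of this function needs weight of order at least $\sqrt L$. For $\kappa\ge C_2\sqrt L$, it needs on the order of $1+L/\ln(\kappa/\sqrt L)$ terms. Thus no choice of factors improves, by more than a constant, on difference formulas of the kind introduced in \cite{BM02,BM05}.

\subsection{Regularized rank reduction}

Let $\bG$ be any real unit tensor, for instance a normalized iterate of the stochastic PDE solver in \cite{RDB}. Let $e_r$ be its distance from the tensors of rank at most $r$. Take $\kappa=C_rL^{(r-1)/2}$, $N=N_r^{\R}(\epsilon,\kappa)\le CL$ and $\alpha=(\epsilon/\kappa)^2$. Consider
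\begin{equation}\label{eq:reg}
\text{minimize}\quad\Big\|\bG-\sum_{l=1}^Ns_l\,u_1^l\circ\dots\circ u_d^l\Big\|^2+\alpha\sum_{l=1}^Ns_l^2 .
\end{equation}
This problem always has a solution. A nearest tensor of border rank at most $r$ has norm at most one, since these tensors form a closed cone. Applying Theorem~\ref{thm:main} to it shows that the minimum in \eqref{eq:reg} is at most $(e_r+\epsilon)^2+\epsilon^2$.

Every minimizer therefore has error at most $e_r+2\epsilon$, even when the unregularized rank-$r$ problem has no solution. The ALS matrices for \eqref{eq:reg} are $B_k+\alpha I$. At every iterate, and in every dimension, they satisfy
\[
\cond(B_k+\alpha I)\le1+N/\alpha\le CL^r\epsilon^{-2}.
\]

\section{Discussion and conclusions}\label{sec:discussion}

The two kinds of ill-conditioning in the canonical format behave differently. Cancellation among the terms can always be reduced to a power of $\ln(1/\epsilon)$. The number of terms that this requires does not depend on the dimension and is given by \eqref{eq:real} and \eqref{eq:complex}. Ill-conditioning of the normal equations persists for all short approximations of $\bD_{r-1}$, with an exponent that tends to $2$ as $r$ grows. This supports methods that avoid forming the normal equations, such as the one in \cite{RDB}.

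The trade-off is sharp in $\epsilon$ and $\kappa$ for each fixed $r$, but we have not determined its dependence on $r$. The constants produced by the proofs are large. The sine shows that the real weight must be exponential in $r$, but it does not force the number of terms to be. Our results also concern the existence of stable representations, and they do not show that ALS reaches a global minimizer of \eqref{eq:reg}. Finally, the parameters in \eqref{eq:normal} range over a compact set, so it may be worthwhile to optimize over this normal form directly.

\section{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:raise}]
Write $\Delta_hf(x)=f(x+h)-f(x)$. We use an identity attributed to Kemperman; see \cite{JS}. For $h_1,\dots,h_n\in E$,
\begin{equation}\label{eq:kemperman}
\Delta_{h_1}\cdots\Delta_{h_n}f(0)=\sum_{T\subseteq\{1,\dots,n\}}(-1)^{|T|}\Delta_{b_T}^nf(p_T),
\end{equation}
where $p_T=\sum_{i\in T}h_i$ and $b_T=-\sum_{i\in T}h_i/i$. To verify it, consider
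\[
\Big(\prod_{i=1}^n\Delta_{(1-j/i)h_i}\Big)f(0)=\sum_T(-1)^{n-|T|}f(p_T+jb_T).
\]
The left side vanishes for $j=1,\dots,n$. Multiplying by $(-1)^j\binom nj$ and summing over $j=0,\dots,n$ gives \eqref{eq:kemperman}. Each $\Delta_{b_T}^nf(p_T)$ is $n!$ times a line difference with nodes $0,\dots,n$.

Now work modulo tame combinations of order $m+1$. By \eqref{eq:rec}, the nodes of the given line difference can be moved one at a time to $0,\dots,m$. This gives $\Delta_b^mf(p)/m!$. Next,
\[
\Delta_b^mf(p)-\Delta_b^mf(0)=\Delta_p\Delta_b^mf(0)
\]
is tame of order $m+1$ by \eqref{eq:kemperman}, so $p$ may be replaced by $0$. Moving all nodes to $0$ by \eqref{eq:rec} then gives $\partial_b^mf(0)/m!$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Write the unit factors of $\bU^l$ as $\alpha_ke_0+\beta_ke_1$, and let $h_l=\sum_k|\beta_k|^2$. Pass to a subsequence along which each $h_l$ converges in $[0,\infty]$. Call $l$ near if the limit is finite, and far otherwise.

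The squared moduli of the entries of $\bU^l$ form a product probability distribution. Under it, the number of indices equal to $1$ has mean $h_l$ and variance at most $h_l$. Let $\Pi_K$ be the projection onto the entries with at most $K$ such indices. For a far term, Chebyshev's inequality gives $\|\Pi_K\bU^l\|\to0$ for each $K$. For a near term, Markov's inequality gives $\|(I-\Pi_K)\bU^l\|^2\le h_l/K$. Letting first $d$ and then $K$ tend to infinity proves (1).

For a near term, $\langle\bU^l,\mathbb{A}\bU^l\rangle=d^{-1/2}\sum_k\overline{\alpha_k}\beta_k$ lies in $\K$ and has modulus at most $\sqrt{h_l}$. Along a further subsequence it converges to some $\zeta_l$, and $\langle\bD_0,\bU^l\rangle$ converges to some $g_l$. The components of $\sigma_k\bU^l$ orthogonal to $\bU^l$ are mutually orthogonal and have norms at most $|\beta_k|$. Hence
\[
\big\|\mathbb{A}\bU^l-\langle\bU^l,\mathbb{A}\bU^l\rangle\bU^l\big\|^2\le h_l/d\to0 .
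\]
Finally, \eqref{eq:ladder} gives $\rho_j\langle\bD_j,\bU^l\rangle=\langle\bD_{j-1},\mathbb{A}\bU^l\rangle$. Induction on $j$ completes the proof of (2).
\end{proof}

\end{document}
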